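# The Price of Non-Commuting Communication Matrices in Gradient Tracking Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient tracking framework of Berahas, Bollapragada and Gupta allows the decision variable and the gradient tracker to be averaged with unrelated symmetric matrices. We determine what this freedom costs when every local function is $L$-smooth and strongly convex, with condition number $\kappa$, and one gradient is computed per iteration.

Fix any two connected weighted networks on the same nodes, and scale their weights down so that the spectral gaps are of order $\delta\to0$. The largest safe step size is $\Theta(1/L)$ if the two matrices commute, and $\Theta(\delta/L)$ in every other case. For the standard communication strategies, the corresponding optimally tuned complexities are $\Theta(\kappa+\sqrt\kappa/\delta)$ and $\Theta(\kappa/\delta)$ iterations per digit.

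We also locate the transition between these regimes. For positive semidefinite matrices whose edge weights differ by a relative amount of at most $\varepsilon\le1/2$, the worst-case complexity of these strategies is $\Theta(\kappa+(\sqrt\kappa+\varepsilon^2\kappa)/\delta)$. Finally, on a ring with $n$ nodes, edge weights $1/5$ and one communication step per iteration, withholding one link from one of the two variables lowers the safe step size from $\Theta(1/L)$ to $\Theta(1/(n^2L))$.

## 1 Introduction

In decentralized optimization, $n$ nodes of a connected network cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n f_j(x).\tag{1}$$

Node $j$ has access only to $f_j$ and to messages from its neighbors. In a gradient tracking method, each node stores a copy of the decision variable and an estimate of the average gradient, called the tracker. Both are repeatedly averaged over the network, usually with the same matrix.

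Berahas, Bollapragada and Gupta [1] proposed a framework, `GTA`, with four communication matrices $W_1,\dots,W_4$. The matrix $W_1$ averages the decision variable and $W_3$ averages the tracker. Their linear convergence theorems require no relation among the four matrices. Different quantities may therefore travel along different links, which is attractive when bandwidth is scarce.

The step sizes certified in [1] vanish with the spectral gaps. For strongly convex local functions and a single positive semidefinite mixing matrix, this is known to be pessimistic, since step sizes of order $1/L$ are admissible [6, 7]. One may hope that the same improvement holds for the whole framework. We show that commutativity of $W_1$ and $W_3$ decides the question. Every non-commuting pair, once its weights are scaled down, diverges on some strongly convex quadratic problem at a step size proportional to the spectral gap.

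### 1.1 Literature Review

The basic gradient tracking methods are DIGing [2, 3], NEXT [4] and Aug-DGM [5]. The unified analyses [6, 7] give network-independent step sizes for adapt-then-combine methods. With one positive semidefinite matrix of gap $\delta$, they give complexity $O(\kappa+\delta^{-2})$. These analyses impose structural relations on their matrices, and [6, Assumption 14] includes a commutation condition as part of a sufficient criterion.

Tian, Chai and Xu [8] computed exact worst-case rates of DIGing and Aug-DGM with a single matrix, by diagonalizing it. Their class includes matrices with negative eigenvalues. When restricted to nonnegative eigenvalues, their stability conditions for quadratics lead to the order $\kappa+\sqrt\kappa/\delta$. We regard this single-matrix order as the baseline and do not claim it as new.

Two different matrices appear in push-pull methods [9] and in multiplex proportional-integral consensus [10], where sufficient conditions for convergence are given. Koloskova, Lin and Stich [11] proved a bound $\tilde O(\kappa/\delta)$ for positive semidefinite matrices and remarked that their proof permits separate matrices for the two variables. Our results show that this order is attained by *every* non-commuting pair in the small-weight regime, and they quantify how close two matrices must be to do better. We are not aware of an earlier necessity result of this kind.

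Our upper bound uses the circle criterion [12] with exponential weights, an approach familiar in optimization from [13]. Building a destabilizing block-diagonal feedback from the response at one frequency is an idea from structured singular value theory [14]. The new step is to carry out this construction with positive definite Hessians for an arbitrary non-commuting pair, with sharp dependence on the mismatch.

### 1.2 Contributions

Except where noted, the results concern one gradient computation per iteration.

1. We give an explicit divergence criterion for the general four-matrix framework (Theorem 5). The divergent problems are strongly convex quadratics in dimension four.
2. For any fixed networks with weights scaled to zero, we prove that the safe step size stays of order $1/L$ if and only if $W_1W_3=W_3W_1$ (Theorem 8). The divergence extends to any number of local computation steps (Theorem 10).
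3. For the standard strategies, we find the worst-case step size and complexity as functions of the mismatch between the two sets of edge weights, up to absolute constants (Theorem 11).
4. For the same strategies, we find both quantities on a ring with one link withheld, for any number of communication steps (Theorem 12).

Our upper bounds assume that each $f_j$ is strongly convex and that $W_1,W_3$ are positive semidefinite. The hypotheses of [1] are weaker, so our lower bounds apply in that setting as well.

### 1.3 Notation

Local vectors are stored as the rows of $n\times d$ matrices $\mathbf x$, $\mathbf y$ and $\nabla\mathbf f(\mathbf x)$. Such matrices carry the Frobenius norm, and $X_j$ denotes row $j$ of $X$, written as a column. For $n\times n$ matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the maximum absolute row sum, and $M^+$ is the pseudoinverse.

We set $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. For a vector $w$, $\operatorname{av}(w)$ is the mean of its entries, $\overline w$ is its complex conjugate, and $w^H=\overline w^{\,T}$. The symbol $\asymp$ means equality up to positive constant factors, which are absolute unless stated otherwise.

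### 1.4 Paper Organization

Section 2 recalls the framework and defines the performance measures. Section 3 proves general upper and lower bounds and applies them to three settings. Section 4 works out a small example, and Section 5 concludes.

## 2 Gradient Tracking Algorithmic Framework

A communication matrix is symmetric and doubly stochastic, has a positive diagonal, and has off-diagonal entries supported on edges of the network. Given four such matrices and a number $n_c\ge1$ of communication steps, put $V_i=W_i^{n_c}$. Starting from any $\mathbf x_0$ and from $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$, `GTA` with one computation step ($n_g=1$) is

$$\begin{aligned}\mathbf x_{k+1}&=V_1\mathbf x_k-\alpha V_2\mathbf y_k,\\ \mathbf y_{k+1}&=V_3\mathbf y_k+V_4\big(\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\big).\end{aligned}\tag{2}$$

For $n_g>1$, each such step is preceded by $n_g-1$ local steps, in which every $V_i$ is replaced by $I$.

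We call the strategies in Table 1 *standard*. When $W_1=W_3$, they are the three special cases studied in [1].

**Table 1.** Standard strategies with two networks.

| Strategy | $W_2$ | $W_4$ | $(a_1,a_3)$ |
|---|---|---|---|
| `GTA-1` | $I$ | $I$ | $(0,0)$ |
| `GTA-2` | $W_1$ | $I$ | $(1,0)$ |
| `GTA-3` | $W_1$ | $W_3$ | $(1,1)$ |

The following assumptions are in force in Section 3.

**Assumption 1.** Each $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$. We write $\kappa=L/\mu$ and denote the solution of (1) by $x^\star$.

**Assumption 2.** The matrices $W_1$ and $W_3$ are positive semidefinite, and each represents a connected network.

Fix the matrices, $n_c$ and $L$, and let $n_g=1$. Let $\rho(\alpha,\mu)$ be the supremum of

$$\limsup_{k\to\infty}\|\mathbf x_k-\mathbf 1x^{\star T}\|^{1/k}$$

over all dimensions, all problems satisfying Assumption 1, and all initial points. The *critical step size* and the *tuned complexity* are

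$$\alpha^\star=\sup\{\alpha_0:\ \rho(\alpha,\mu)<1\text{ for all }0<\alpha\le\alpha_0,\ 0<\mu\le L\},$$

$$\mathcal T=\inf_{\alpha:\ \rho(\alpha,\mu)<1}\ \frac1{1-\rho(\alpha,\mu)}.$$

Thus $\mathcal T$ measures the asymptotic number of iterations per digit of accuracy, when the step size is tuned with full knowledge of the networks, $\mu$ and $L$.

## 3 Convergence Analysis

Put $A=I-V_1$ and $B=I-V_3$. Let $\delta_1$ and $\delta_3$ be their smallest nonzero eigenvalues, and let $\delta_{\min}=\min\{\delta_1,\delta_3\}$. Let $R_1(s)$ and $R_3(s)$ be the inverses of $sI+A$ and $sI+B$ on $\mathbf 1^\perp$, extended by zero on the span of $\mathbf 1$. Define

$$\Gamma(s)=R_1(s)V_2R_3(s)V_4,\qquad G(s)=s\Gamma(s),\qquad N=\Gamma(0)=A^+V_2B^+V_4.$$

For a standard strategy, $V_2=I-a_1A$ and $V_4=I-a_3B$. Hence

$$N=(A^+-a_1\Pi)(B^+-a_3\Pi),\tag{3}$$

which is symmetric exactly when $A$ and $B$ commute.

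Except in Theorem 10, we take $n_g=1$. The first lemma converts an algebraic relation into a trajectory of (2).

**Lemma 1.** *Let $s\in\mathbb C$ be such that $-s$ is not an eigenvalue of $A$ or $B$. Let $U\in\mathbb C^{n\times m}$ and $X=-\alpha(J/s+G(s))U$. Suppose there are Hermitian matrices $H_j$ with $\mu I\preceq H_j\preceq LI$ and $H_jX_j=U_j$ for all $j$. Then there is a quadratic problem on $\mathbb C^m\cong\mathbb R^{2m}$, satisfying Assumption 1 with $x^\star=0$, on which (2) generates $\mathbf x_k=(1+s)^kX$.*

*Proof.* Set $Y=JU+sR_3(s)V_4U$. Then

$$(sI+A)X=-\alpha V_2Y,\qquad (sI+B)Y=sV_4U,\qquad JY=JU.$$

Take $f_j(x)=\frac12x^HH_jx+\operatorname{Re}\big((Y_j-U_j)^Hx\big)$, whose gradient is $H_jx+Y_j-U_j$. The linear terms sum to zero, so $x^\star=0$. The initial point $\mathbf x_0=X$ gives $\mathbf y_0=Y$. The first two identities show that $(1+s)^k(X,Y)$ satisfies (2). ∎

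### 3.1 A sufficient condition for linear convergence

We measure the distance from commutativity by

$$\Delta=\inf_S\big\|(A+S)^{-1/2}(B-S)B^{-1}\big\|^2.$$

Here all operators act on $\mathbf 1^\perp$, and $S$ ranges over symmetric operators with $0\preceq S\preceq I$ and $AS=SA$. We also set

$$\nu=\|A^+(I-V_2)\|+\|B^+(I-V_4)\|,\qquad \gamma=8+2\nu+\Delta/3.$$

For a standard strategy, $\nu\le2$.

**Lemma 2.** *If $|1+s|=1$, then $\operatorname{Re}\,u^HG(s)u\ge-\gamma\|u\|^2$ for all $u\in\mathbb C^n$.*

*Proof.* Since $G=\Pi G\Pi$ and $G(0)=0$, we may work on $\mathbf 1^\perp$ with $\|u\|=1$ and $s\ne0$. For $\lambda\in[0,1]$ we have $|s+\lambda|\ge\lambda$, and therefore $|s|\le2|s+\lambda|$. Consequently,

$$\|R_1A\|,\ \|R_3B\|\le1,\qquad \|sR_1\|,\ \|sR_3\|\le2.$$

It follows that

$$G-sR_1R_3=-R_1(I-V_2)\,sR_3V_4-sR_1R_3(I-V_4)$$

has norm at most $2\nu$.

Fix an admissible $S$ and put $G_0=sR_1(sI+S)^{-1}$. In a common orthonormal eigenbasis of $A$ and $S$, the operator $G_0$ is diagonal. Its entries are $g=s/((s+\lambda)(s+\lambda'))$, where $\lambda,\lambda'\in[0,1]$ are the corresponding eigenvalues. We have $\operatorname{Re}s=-|s|^2/2$, $\operatorname{Re}(1/s)=-1/2$ and $|sg|\le4$. Thus

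$$\operatorname{Re}g=|g|^2\Big(\lambda+\lambda'-\frac{\lambda\lambda'}2-\frac{|s|^2}2\Big)\ge\frac34(\lambda+\lambda')|g|^2-8.$$

The resolvent identity gives $sR_1R_3=G_0-G_0(B-S)R_3$. Put

$$t=\|(A+S)^{1/2}G_0^Hu\|,\qquad D=\|(A+S)^{-1/2}(B-S)B^{-1}\|.$$

Since $\|BR_3u\|\le1$,

$$\operatorname{Re}\,u^H(sR_1R_3)u\ge\tfrac34t^2-8-tD\ge-8-D^2/3.$$

Taking the infimum of $D$ over $S$ completes the proof. ∎

**Theorem 3.** *If $\alpha L\le1/(8\gamma)$, then $\rho(\alpha,\mu)\le1-r$, where*

$$r=\min\Big\{\frac{\alpha\mu}4,\ \frac{\delta_{\min}}2,\ \frac{\delta_1\delta_3}{224\,\alpha L}\Big\}.$$

*Proof.* Let $\varrho=1-r$. If $\varrho\le|1+s|\le1$ and $\lambda\in[\delta_{\min},1]$, then $|s+\lambda|\ge\lambda/2$ and $|s|\le3|s+\lambda|$. On this annulus, $\|R_i\|\le2/\delta_i$ and $\|sR_i\|\le3$. Differentiating $G$ therefore gives $\|G'(s)\|\le28/(\delta_1\delta_3)$. By Lemma 2, on the circle $|1+s|=\varrho$,

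$$-\alpha\operatorname{Re}\,u^HG(s)u\le\Big(\alpha\gamma+\frac{28\alpha r}{\delta_1\delta_3}\Big)\|u\|^2\le\frac{\|u\|^2}{4L}.\tag{4}$$

Put $\mathbf e_k=\mathbf x_k-\mathbf 1x^{\star T}$ and $\mathbf g_k=\nabla\mathbf f(\mathbf x_k)-\nabla\mathbf f(\mathbf 1x^{\star T})$. For a horizon $\ell$, write $[\mathbf p,\mathbf q]=\sum_{k=0}^\ell\varrho^{-2k}\langle\mathbf p_k,\mathbf q_k\rangle$. Strong monotonicity and cocoercivity of the gradients give

$$[\mathbf g,\mathbf e]\ge\frac\mu2[\mathbf e,\mathbf e]+\frac1{2L}[\mathbf g,\mathbf g].\tag{5}$$

We first treat the average. The tracking identity $J\mathbf y_k=J\mathbf g_k$ gives $J\mathbf e_{k+1}=J\mathbf e_k-\alpha J\mathbf g_k$, and hence

$$2\alpha\langle\mathbf g_k,J\mathbf e_k\rangle=\|J\mathbf e_k\|^2-\|J\mathbf e_{k+1}\|^2+\alpha^2\|J\mathbf g_k\|^2.$$

Sum with the weights $\varrho^{-2k}$, and use $1-\varrho^2\le\alpha\mu/2$ and $\alpha L\le1/8$. This yields

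$$[\mathbf g,J\mathbf e]\le\frac{\|\mathbf e_0\|^2}{2\alpha}+\frac\mu4[\mathbf e,\mathbf e]+\frac1{16L}[\mathbf g,\mathbf g].\tag{6}$$

For the consensus error, set $\mathbf v_k=\Pi(\mathbf y_k-V_4\mathbf g_k)$. Then

$$\Pi\mathbf e_{k+1}=V_1\Pi\mathbf e_k-\alpha V_2(\mathbf v_k+V_4\Pi\mathbf g_k),\qquad \mathbf v_{k+1}=V_3\mathbf v_k-BV_4\mathbf g_k.$$

This linear system has spectral radius $1-\delta_{\min}<\varrho$. Its transfer function from $\mathbf g$ to $\Pi\mathbf e$ is $-\alpha G(z-1)$. Write $\Pi\mathbf e=\mathbf p+\mathbf q$, where $\mathbf p$ is the response to the initial state and $\mathbf q$ is the response to $\mathbf g$. Then $[\mathbf p,\mathbf p]\le C_0$, with $C_0$ independent of $\ell$.

By causality, replacing $\mathbf g_k$ by zero for $k>\ell$ leaves $[\mathbf g,\mathbf q]$ unchanged. Parseval's identity on $|z|=\varrho$ and (4) then give $[\mathbf g,\mathbf q]\le[\mathbf g,\mathbf g]/(4L)$. Applying Young's inequality to $[\mathbf g,\mathbf p]$, we obtain

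$$[\mathbf g,\Pi\mathbf e]\le4LC_0+\frac5{16L}[\mathbf g,\mathbf g].\tag{7}$$

Together, (5), (6) and (7) bound $[\mathbf e,\mathbf e]$ independently of $\ell$. Thus $\|\mathbf e_k\|=O(\varrho^k)$. ∎

**Corollary 4.** *We have*

$$\alpha^\star L\ge\frac1{8\gamma},\qquad \mathcal T=O\Big(\gamma\kappa+\sqrt{\frac\kappa{\delta_1\delta_3}}+\frac1{\delta_{\min}}\Big).$$

*Moreover:*

- *$\Delta\le1/\delta_1$ always;*
- *$\Delta=0$ if $AB=BA$;*
- *$\Delta\le\varepsilon^2/\delta_3$ if $(1-\varepsilon)A\preceq B\preceq(1+\varepsilon)A$ and $\varepsilon\le1/2$.*

*Proof.* The first bound is immediate from Theorem 3. For the second, take $\alpha L=\min\{1/(8\gamma),\sqrt{\kappa\delta_1\delta_3}\}$. For the bounds on $\Delta$, take $S=0$, $S=B$ and $S=A$, respectively. In the last case,

$$\Delta\le\frac{\varepsilon^2}2\|A^{1/2}B^{-1}\|^2\le\frac{\varepsilon^2}{2(1-\varepsilon)\delta_3}.\qquad∎$$

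### 3.2 A sufficient condition for divergence

The construction rests on the following picture. For small $s$ on the positive imaginary axis, the response $J/s$ of the average has phase $-\pi/2$. The response of the consensus error is approximately $sN$, which has phase $+\pi/2$ when $N$ is symmetric and positive definite on $\mathbf 1^\perp$. These two responses just fit in a half-plane. Any asymmetry of $N$ takes them out of it, and suitable local Hessians can then couple them into a growing oscillation.

**Theorem 5.** *Let $\tau\ge\max\{\|A^+\|_\infty,\|B^+\|_\infty\}$. Suppose that $u\in\mathbb C^n$ satisfies $\mathbf 1^Tu=0$, $\|u\|_\infty\le1$ and*

$$\frac{u^HNu}{n\tau^2}=p+\mathrm iq\qquad\text{with}\quad p,q\ge\chi>0.\tag{8}$$

*If*

$$\alpha L\ge\frac{1000}{\chi^2\tau}\qquad\text{and}\qquad\alpha\mu\le\frac{\chi^2}{1000\,\tau},\tag{9}$$

*then there is a quadratic problem on $\mathbb C^2\cong\mathbb R^4$, satisfying Assumption 1 with $x^\star=0$, on which (2) has a trajectory $\mathbf x_k=(1+s)^k\mathbf x_0$ with $\operatorname{Re}s>0$ and $J\mathbf x_0\ne0$. In particular, the average iterate diverges geometrically.*

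*Proof.* Since $\|N\|_\infty\le\tau^2$, we have $p,q,\chi\le1$. Set

$$\omega=\frac\chi{100},\qquad\sigma=\mathrm ie^{-\mathrm i\omega}=\sin\omega+\mathrm i\cos\omega,\qquad s=\frac{\omega\sigma}\tau,\qquad M=\frac{\Gamma(s)}{\tau^2}.$$

From $R_1=(I+sA^+)^{-1}A^+$ we get $\|R_1\|_\infty\le2\tau$ and $\|R_1-A^+\|_\infty\le2\omega\tau$. The analogous bounds hold for $R_3$. Hence

$$\|M\|_\infty\le4,\qquad\|M-N/\tau^2\|_\infty\le6\omega.$$

To apply Lemma 1, we need $U_j^HX_j$ to be real and positive at every node. We arrange this by a fixed point argument.

*Step 1: the fixed point.* Let

$$\mathcal K=\{w\in\mathbb C^n:\ \|w\|_\infty\le3,\ \operatorname{av}(w)\in[\chi/2,2]\}.$$

This set is nonempty, compact and convex. For $w\in\mathcal K$ define

$$h_j(w)=\overline{u_j}(Mu)_j+\frac{\omega^2w_j(M\overline w)_j}{\operatorname{av}(w)},\qquad\theta(w)=\frac{\operatorname{Im}\big(e^{-2\mathrm i\omega}\operatorname{av}(h(w))\big)}{\cos\omega},$$

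$$\Phi(w)=e^{-2\mathrm i\omega}h(w)-\sigma\theta(w)\mathbf 1.$$

The second term of $h_j$ has modulus at most $72\omega^2/\chi\le\omega$. Since $|e^{-2\mathrm i\omega}-1|\le2\omega$, it follows that

$$\big|e^{-2\mathrm i\omega}h_j(w)-\overline{u_j}(Nu)_j/\tau^2\big|\le9\omega.$$

By (8), this gives $0.9\chi\le\theta(w)\le1.1$, and hence $\|\Phi(w)\|_\infty\le3$. The definition of $\theta$ makes $\operatorname{av}(\Phi(w))$ real, and

$$p-11\omega\le\operatorname{av}(\Phi(w))\le p+9\omega.$$

Thus $\Phi$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $w$. Write $\theta=\theta(w)$. Since $\sigma^2=-e^{-2\mathrm i\omega}$, the fixed point equation reads

$$\sigma h_j(w)+w_j/\sigma=-\theta\qquad\text{for all }j.\tag{10}$$

*Step 2: the mode.* Put $m=\sqrt{\operatorname{av}(w)}$ and $U=[\,u,\ \omega\overline w/m\,]\in\mathbb C^{n\times2}$. The matrix $X$ of Lemma 1 is

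$$X=-\alpha\tau\Big[\,\omega\sigma Mu,\ \ \frac m\sigma\mathbf 1+\frac{\omega^2\sigma}mM\overline w\,\Big].$$

Since $JM=0$, we have $JX\ne0$. By (10), for every $j$,

$$U_j^HX_j=-\alpha\tau\omega\big(\sigma h_j(w)+w_j/\sigma\big)=\alpha\tau\omega\theta=:b,\qquad b\ge0.009\,\alpha\tau\chi^2.$$

Moreover, $m\le\sqrt2$ and $\|\omega\overline w/m\|_\infty\le0.05$. These imply $\|U_j\|^2\le2$ and $\|X_j\|^2\le3\alpha^2\tau^2$. Condition (9) now gives

$$\|U_j\|^2\le Lb/2,\qquad\mu\|X_j\|^2\le b/2.\tag{11}$$

*Step 3: the Hessians.* Define

$$H_j=\mu I+\frac{(U_j-\mu X_j)(U_j-\mu X_j)^H}{b-\mu\|X_j\|^2}.$$

Then $H_j\succeq\mu I$ and $H_jX_j=U_j$. The inequality $H_j\preceq LI$ is equivalent to

$$\|U_j\|^2+\mu L\|X_j\|^2\le(L+\mu)b,$$

which follows from (11). Lemma 1 applies, and $\operatorname{Re}s=\omega\sin\omega/\tau>0$. ∎

The second condition in (9) fails when the step size is large. The next lemma shows that large step sizes are slow for a different reason.

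**Lemma 6.** *We always have $\rho(\alpha,\mu)\ge\max\{|1-\alpha\mu|,|1-\alpha L|\}$. Suppose in addition that the strategy is standard and $W_1,W_3\succ0$. Let $\phi\perp\mathbf 1$ be a real unit eigenvector of $A$ or of $B$, and put $\Lambda=\phi^TN\phi$. Then $\Lambda>0$ and*

$$1-\rho(\alpha,\mu)\le\frac1{\alpha L\Lambda}.$$

*Proof.* For the first claim, start from $\mathbf x_0=\mathbf 1$ and let all the $f_j$ equal $\mu x^2/2$, or let all equal $Lx^2/2$.

For the second, let $s\in(-\delta_{\min},0]$. On $\mathbf 1^\perp$, the operators $P(s)=R_1(s)V_2$ and $Q(s)=R_3(s)V_4$ are symmetric and positive definite. They increase in the semidefinite order as $s$ decreases. The largest eigenvalue $\lambda(s)$ of $\Gamma=PQ$ equals that of $P^{1/2}QP^{1/2}$ and that of $Q^{1/2}PQ^{1/2}$. It is therefore continuous, and

$$\lambda(s)\ge(\phi^TP(s)\phi)(\phi^TQ(s)\phi)\ge(\phi^TP(0)\phi)(\phi^TQ(0)\phi)=\Lambda>0.$$

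Applying the first inequality to an eigenvector for $\delta_{\min}$ shows that $\lambda(s)\to\infty$ as $s\downarrow-\delta_{\min}$. Hence $\alpha L|s|\lambda(s)=1$ for some $s\in(-\delta_{\min},0)$. Apply Lemma 1 with $H_j=L$ and with $U$ an eigenvector of $\Gamma(s)$ for $\lambda(s)$. It gives $\rho\ge1-|s|\ge1-1/(\alpha L\Lambda)$. ∎

**Corollary 7.** *The following bounds hold.*

1. *Always, $\alpha^\star L\le2$ and $\mathcal T\ge\kappa/2$.*
2. *If $\tau,u,\chi$ are as in (8), then $\alpha^\star L\le1000/(\chi^2\tau)$.*
3. *Under the additional hypotheses of Lemma 6, $\mathcal T\ge\sqrt{\kappa\Lambda}$. If (8) also holds, then*

$$\mathcal T\ge\frac{\kappa\chi^2}{1000}\min\Big\{\tau,\frac\Lambda\tau\Big\}.$$

*Proof.* Part 1 follows from the first claim of Lemma 6. Part 2 follows from Theorem 5 by taking $\mu$ small.

For part 3, suppose $\rho(\alpha,\mu)<1$. Lemma 6 gives

$$1-\rho\le\min\{\alpha\mu,\ 1/(\alpha L\Lambda)\}\le(\kappa\Lambda)^{-1/2}.$$

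If (8) holds, one of the inequalities in (9) must fail. If the first fails, then $1-\rho\le\alpha\mu<1000/(\kappa\chi^2\tau)$. If the second fails, then $1-\rho\le1/(\kappa\alpha\mu\Lambda)<1000\tau/(\kappa\chi^2\Lambda)$. ∎

### 3.3 Commuting and non-commuting networks

Let $K_1,\dots,K_4$ be Laplacians of weighted subgraphs of the network, with $K_1$ and $K_3$ connected on all $n$ nodes. Consider

$$W_i=I-\eta K_i,\qquad\xi=\eta n_c.\tag{12}$$

For small $\eta>0$ these are positive definite communication matrices. For small $\xi$, both spectral gaps are of order $\xi$. In this subsection, implied constants and the required smallness of $\xi$ depend only on $K_1,\dots,K_4$.

**Theorem 8.** *For all $n_c\ge1$ and all sufficiently small $\xi$,*

$$\alpha^\star L\asymp\begin{cases}1&\text{if }K_1K_3=K_3K_1,\\ \xi&\text{otherwise.}\end{cases}$$

*For a standard strategy and all $\kappa\ge1$,*

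$$\mathcal T\asymp\begin{cases}\kappa+\sqrt\kappa/\xi&\text{if }K_1K_3=K_3K_1,\\ \kappa/\xi&\text{otherwise.}\end{cases}$$

*Proof.* Uniformly in $n_c$, we have $V_i=I-\xi K_i+O(\xi^2)$. Hence $\delta_1\asymp\delta_3\asymp\xi$ and $\nu=O(1)$. Also, as $\xi\to0$,

$$\xi A^+\to K_1^+,\qquad\xi B^+\to K_3^+,\qquad\xi^2N\to N_0:=K_1^+K_3^+.$$

Corollary 4 gives $\gamma=O(1)$ in the commuting case and $\gamma=O(1/\xi)$ in general. This proves the lower bounds on $\alpha^\star$ and the upper bounds on $\mathcal T$.

For a standard strategy, (3) gives

$$\Lambda\ge(\|A\|^{-1}-1)(\|B\|^{-1}-1)=\Omega(\xi^{-2}).$$

Corollary 7 then completes the commuting case.

Suppose now that $K_1K_3\ne K_3K_1$. Then $N_0\ne N_0^T$. Since $\operatorname{tr}N_0>0$, the real vectors $u_1\perp\mathbf 1$ with $u_1^TN_0u_1>0$ form a nonempty open subset of $\mathbf 1^\perp$. Choose one for which $u_2=(N_0^T-N_0)u_1$ is nonzero. For $u=u_1+\mathrm itu_2$,

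$$u^HN_0u=u_1^TN_0u_1+t^2u_2^TN_0u_2+\mathrm it\|u_2\|^2.$$

Fix $t>0$ small enough that the real part is positive, and rescale $u$ so that $\|u\|_\infty\le1$. Take

$$\tau=2\max\{\|K_1^+\|_\infty,\|K_3^+\|_\infty\}/\xi.$$

Then (8) holds for all small $\xi$, with $\chi>0$ independent of $\xi$ and $n_c$. Corollary 7 gives $\alpha^\star L=O(\xi)$ and, for a standard strategy, $\mathcal T=\Omega(\kappa/\xi)$. ∎

On networks without short cycles, the commuting case leaves almost no freedom.

**Corollary 9.** *If the network has no cycle of length three or four, then the first case of Theorem 8 occurs if and only if $K_3$ is a positive multiple of $K_1$.*

*Proof.* Proportional matrices commute. For the converse, let $k_{ij}$ and $k'_{ij}$ be the edge weights of $K_1$ and $K_3$. If $\{i,j\}$ and $\{j,l\}$ are distinct edges, then $i$ and $l$ are nonadjacent and $j$ is their only common neighbor. Hence

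$$(K_1K_3-K_3K_1)_{il}=k_{ij}k'_{jl}-k'_{ij}k_{jl}.$$

Commutativity forces the weight pairs $(k,k')$ of adjacent edges to be linearly dependent. The edges with a nonzero pair form a connected graph, so all these pairs are proportional. ∎

On such a network, whenever the two variables use different sets of links, the second case of Theorem 8 applies. We next show that local computation steps do not remove the divergence.

**Theorem 10.** *Suppose $K_1K_3\ne K_3K_1$ in (12). There are $C,\xi_0>0$, depending only on $K_1,\dots,K_4$, with the following property. For all $n_c,n_g\ge1$, all $\xi\le\xi_0$ and all $\alpha\ge C\xi/(n_gL)$, `GTA` diverges on a quadratic problem that satisfies Assumption 1 for some $\mu>0$.*

*Proof.* Consider a quadratic problem with $x^\star=0$. Let $\mathbf H$ apply the Hessian $H_j$ to row $j$, and put $\mathbf c=\mathbf y-\mathbf H\mathbf x$. Step (2) becomes

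$$\begin{aligned}\mathbf x'&=V_1\mathbf x-\alpha V_2(\mathbf H\mathbf x+\mathbf c),\\ \mathbf c'&=\mathbf c-B(\mathbf H\mathbf x+\mathbf c)-(I-V_4)\mathbf H(\mathbf x'-\mathbf x).\end{aligned}$$

A local step is $\mathbf x'=\mathbf x-\alpha(\mathbf H\mathbf x+\mathbf c)$ with $\mathbf c'=\mathbf c$. Both maps preserve the subspace $J\mathbf c=0$. Every point of this subspace is an admissible initial state, because the rows of $\mathbf c$ can be taken as the linear terms of the $f_j$. On this subspace define

$$\mathcal A(\mathbf x,\mathbf c)=\big(-K_1\mathbf x-\mathbf H\mathbf x-\mathbf c,\ -K_3(\mathbf H\mathbf x+\mathbf c)\big).$$

Fix a small $\eta_1>0$. For `GTA-1` with $n_c=n_g=1$ and $\alpha=\eta=\eta_1$, the iteration map is exactly $I+\eta_1\mathcal A$. By the proof of Theorem 8, condition (8) holds for these matrices. Theorem 5 therefore supplies fixed Hessians, with $0\prec H_j\preceq CI$ for some $C$, for which $\mathcal A$ has an eigenvalue with positive real part.

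Keep these Hessians, return to the general matrices (12), and use the step size $\hat\alpha=\xi/n_g$. Composing $n_g-1$ local steps with step (2) gives the map

$$I+\xi\mathcal A+O(\xi^2),$$

uniformly in $n_c$ and $n_g$. By continuity of eigenvalues, for small $\xi$ this map has an eigenvalue $1+\xi\lambda$ with $\operatorname{Re}\lambda>0$. The corresponding eigenvector has $\mathbf x\ne0$, because the image of $(0,\mathbf c)$ has first component $-\xi\mathbf c+O(\xi^2\|\mathbf c\|)$. Hence the iterates diverge.

Finally, the decision variables depend on the step size and the functions only through the products $\alpha f_j$. Multiplying the functions by $\hat\alpha/\alpha$ reproduces the divergence at step size $\alpha$. The rescaled functions are $L$-smooth when $\alpha\ge C\hat\alpha/L$. ∎

### 3.4 Networks with mismatched weights

The constants in Theorem 8 deteriorate as a pair approaches a commuting one. We now describe this transition for pairs that are close to each other. If every edge weight of $W_3$ is between $1-\varepsilon$ and $1+\varepsilon$ times the corresponding weight of $W_1$, then

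$$(1-\varepsilon)(I-W_1)\preceq I-W_3\preceq(1+\varepsilon)(I-W_1).\tag{13}$$

**Theorem 11.** *Let $n_c=1$, $0<\delta\le1/5$ and $0\le\varepsilon\le1/2$, and fix a standard strategy. For every pair $W_1,W_3$ satisfying Assumption 2, (13) and $\delta_1\ge\delta$,*

$$\frac1{\alpha^\star L}=O\Big(1+\frac{\varepsilon^2}\delta\Big),\qquad\mathcal T=O\Big(\kappa+\frac{\sqrt\kappa+\varepsilon^2\kappa}\delta\Big).$$

*There is such a pair on the path with three nodes that attains both bounds up to absolute constants, for every $\kappa\ge1$.*

*Proof.* Since $\delta_3\ge\delta/2$, the upper bounds follow from Corollary 4.

For the lower bounds, give $W_1$ the edge weights $\delta,\delta$, and give $W_3$ the edge weights $(1+\varepsilon)\delta,(1-\varepsilon)\delta$. Both matrices are positive definite, because $\|A\|,\|B\|\le4.5\delta<1$. In the basis $\phi_1=(1,0,-1)^T/\sqrt2$, $\phi_2=(1,-2,1)^T/\sqrt6$ of $\mathbf 1^\perp$,

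$$A=\delta\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad B=\delta\begin{bmatrix}1&\sqrt3\varepsilon\\ \sqrt3\varepsilon&3\end{bmatrix}.$$

By (3), the entries of $N$ in this basis satisfy

$$N_{11}\ge\Big(\frac1\delta-1\Big)^2\ge\frac1{2\delta^2},\qquad N_{22}\ge0,\qquad N_{21}-N_{12}=\frac{2\varepsilon}{3\sqrt3\,\delta^2(1-\varepsilon^2)}\ge\frac\varepsilon{3\delta^2}.$$

Take $u=\phi_1-\mathrm i\phi_2$. Then $\|u\|_\infty\le1$ and

$$u^HNu=N_{11}+N_{22}+\mathrm i(N_{21}-N_{12}).$$

Both $A^+$ and $B^+$ have spectral norm at most $2/\delta$, so $\tau=4/\delta$ is admissible. For $\varepsilon>0$, condition (8) then holds with $\chi=\varepsilon/144$. For every $\varepsilon$, we may take $\Lambda=N_{11}$ in Lemma 6. The three parts of Corollary 7 give the result. ∎

On poorly connected networks, meaning $\delta\le\kappa^{-1/2}$, the tolerable worst-case mismatch is thus of order $\kappa^{-1/4}$. Beyond that level, the complexity exceeds the single-matrix order by a factor of order $\varepsilon^2\sqrt\kappa$.

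### 3.5 A ring with one link withheld

The phenomenon does not require small edge weights. Let $K_\circ$ be the Laplacian of the unweighted ring on nodes $1,\dots,n$. Let $K_-$ be the Laplacian of the path obtained by deleting the link $\{1,n\}$. Put $W_\circ=I-K_\circ/5$ and $W_-=I-K_-/5$. Both matrices are positive definite.

**Theorem 12.** *Let $n\ge5$, $n_c\ge1$ and $t=1+n^2/n_c$, and fix a standard strategy.*

1. *If $W_1=W_3\in\{W_\circ,W_-\}$, then $\alpha^\star L\asymp1$ and $\mathcal T\asymp\kappa+\sqrt\kappa\,t$.*
2. *If $\{W_1,W_3\}=\{W_\circ,W_-\}$, then $\alpha^\star L\asymp1/t$ and $\mathcal T\asymp\kappa t$.*

*Proof.* For $0\le\lambda<1$,

$$\frac1{n_c(1-\lambda)}\le\frac1{1-\lambda^{n_c}}\le1+\frac1{n_c(1-\lambda)}.\tag{14}$$

Both Laplacians have smallest nonzero eigenvalue of order $n^{-2}$, so $\delta_1\asymp\delta_3\asymp1/t$. Corollary 4 gives all the lower bounds on $\alpha^\star$ and all the upper bounds on $\mathcal T$. In case 1 we may take $\Lambda\ge(1/\delta_1-1)^2$, and Corollary 7 finishes the proof.

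In case 2, part 1 of Corollary 7 allows us to assume that $t$ exceeds a large absolute constant. We must exhibit $\tau$, $u$ and $\Lambda$.

*The value of $\tau$.* The $l$th nonzero eigenvalue of $K_-$ is $4\sin^2(\pi l/(2n))\ge4l^2/n^2$. The same lower bound holds for $K_\circ$, because $K_\circ\succeq K_-$. Each Laplacian has an orthonormal trigonometric eigenbasis $\psi_l$ with entries bounded by $\sqrt{2/n}$, so $\|\psi_l\psi_l^T\|_\infty\le2$. Expanding $A^+-\Pi$ and $B^+-\Pi$ in these bases and using (14),

$$\|A^+\|_\infty,\ \|B^+\|_\infty\le2+2\sum_{l\ge1}\frac{5n^2}{4n_cl^2}\le5t=:\tau.$$

*The leading term of $N$.* Suppose $W_1=W_\circ$. By (3) and (14), in the spectral norm,

$$N=\frac{25}{n_c^2}K_\circ^+K_-^++O(t).\tag{15}$$

For the other assignment, the leading term is transposed, and we replace the vector $u$ below by $\overline u$.

Write $K_\circ=K_-+ee^T$ with $e=(1,0,\dots,0,-1)^T$. The effective resistance of a ring edge is $e^TK_\circ^+e=1-1/n$. The Sherman–Morrison formula on $\mathbf 1^\perp$ gives

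$$K_-^+=K_\circ^++nK_\circ^+ee^TK_\circ^+.$$

*The test vector.* For $l=1,2$, let $\phi_l(j)=\sqrt{2/n}\,\sin(2\pi l(j-\frac12)/n)$. These are orthonormal eigenvectors of $K_\circ$ with eigenvalues $\lambda_l=4\sin^2(\pi l/n)$, and $e^T\phi_l=\sqrt{2\lambda_l/n}$. Therefore

$$\phi_l^TK_\circ^+K_-^+\phi_l=\frac3{\lambda_l^2},\qquad\phi_l^TK_\circ^+K_-^+\phi_{l'}=\frac2{\lambda_l\sqrt{\lambda_1\lambda_2}}\quad(l\ne l').$$

The vector $u=\frac{\sqrt n}2(\phi_1+\mathrm i\phi_2)$ satisfies $\|u\|_\infty\le1$, and

$$\frac{u^HK_\circ^+K_-^+u}n=\frac34\Big(\frac1{\lambda_1^2}+\frac1{\lambda_2^2}\Big)+\frac{\mathrm i}{2\sqrt{\lambda_1\lambda_2}}\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big).$$

For $n\ge5$ we have $2\lambda_1\le\lambda_2\le4\lambda_1$ and $\lambda_1\le40/n^2$. The real and imaginary parts are thus both at least $1/(8\lambda_1^2)=\Omega(n^4)$.

By (15), for large $t$, condition (8) holds with an absolute constant $\chi$. Likewise $\Lambda=\phi_1^TN\phi_1=\Omega(t^2)$. Corollary 7 gives $\alpha^\star L=O(1/t)$ and $\mathcal T=\Omega(\kappa t)$. ∎

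Theorem 12 can also be read in the opposite direction. Start from the path and let just one of the two variables use an additional link. No spectral gap decreases, yet the tuned worst-case complexity is multiplied by a factor of order $\min\{\sqrt\kappa,t\}$.

The balance between communication and computation changes accordingly. To reach $\mathcal T=O(\kappa)$, a single matrix needs $n_c$ of order $1+n^2/\sqrt\kappa$, whereas the mixed pair needs $n_c$ of order $n^2$.

## 4 A Six-Node Example

The constants in Section 3 are far from optimal. The following hand computation shows that divergence also occurs at moderate parameter values.

Take a ring on nodes $0,\dots,5$. Let $P_1$ average the pairs $\{0,1\},\{2,3\},\{4,5\}$, and let $P_2$ average the pairs $\{1,2\},\{3,4\},\{5,0\}$. Run `GTA-1` with $n_c=n_g=1$ and

$$W_1=0.99P_1+0.01P_2,\qquad W_3=0.01P_1+0.99P_2.$$

Both matrices have second largest eigenvalue approximately $0.9925$. This is close to the value $0.992$ for the cyclic network in the experiments of [1].

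Let $v_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)^T$ and $f_j(x)=\frac L2(v_j^Tx)^2$. These functions are convex, and their average has Hessian $LI/2$. They therefore satisfy the hypotheses of [1] with $\kappa=2$.

Put $v_j'=(-1)^j(-\sin\frac{2\pi j}3,\cos\frac{2\pi j}3)^T$. The span of the two arrays $(v_j')$ and $(v_j)$ is invariant under $P_1$, $P_2$ and the Hessians. In this basis,

$$P_{1,2}=\frac14\begin{bmatrix}3&\pm\sqrt3\\ \pm\sqrt3&1\end{bmatrix},\qquad\mathbf H=\begin{bmatrix}0&0\\0&L\end{bmatrix}.$$

Let $h=\frac34(0.99)(0.01)=0.007425$. For $s>0$, the equation $\det(I+\alpha G(s)\mathbf H)=0$ on this span is equivalent to

$$(s^2+s+h)^2+\alpha L\,s\big(s^2+\tfrac s2+h-\tfrac18\big)=0.$$

At $s=h$, the left side is less than $h(0.03-0.113\,\alpha L)$. It tends to $+\infty$ as $s\to\infty$. Hence, for every $\alpha\ge0.27/L$, the iteration has a real eigenvalue larger than $1+h$.

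As in Lemma 1, linear terms that sum to zero excite this mode. By continuity, the divergence persists when a small multiple of $\|x\|^2$ is added to each $f_j$.

## 5 Final Remarks

The framework of [1] converges for unrelated communication matrices, but its dependence on the spectral gaps cannot be removed in that generality, even for strongly convex local functions. With one computation step and weights scaled to zero, a step size of order $1/L$ survives exactly for commuting pairs. For the standard strategies, every other pair has tuned complexity of order $\kappa$ divided by the gap. For pairs that are close to each other, the worst-case loss is quadratic in the mismatch.

Our rates are asymptotic and are worst-case over objectives and initial points. For $n_g>1$ we have proved divergence, but no matching convergence bound. It also remains open whether the critical step size of an arbitrary fixed quadruple of matrices has a simple description up to constants independent of $n$.
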